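# Minimal Models from Optimal Models: How Many Criteria Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal model function of a many-sorted theory returns all minimal tuples of domain sizes among the models of a quantifier-free formula. Its computability is a requirement of shiny theory combination. We ask whether it is enough to compute only the best tuple under each of a few fixed criteria, meaning computable linear orders that extend the product order. We determine the least number of criteria needed for $n\ge2$ sorts. For decidable stably finite theories it is one: the harmonic mean of the sizes works, although their sum does not. For arbitrary stably finite theories it is $n$, or $\binom n{\lfloor n/2\rfloor}$ if the criteria must be invariant under translation. With no finiteness assumption it is the chromatic number of an explicit finite graph, and is asymptotic to $2\binom n{\lfloor n/2\rfloor}$. For the class of all decidable theories it equals 3 with two sorts and 4 with three.

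## 1 Introduction

*Quisani, on leave from Gurevich's columns, finds the Author waiting for a model finder to terminate.*

**Quisani:** What is it looking for?

**Author:** A small model. I have been reading about theory combination in Satisfiability Modulo Theories. Tinelli and Zarba [14] proved that a decidable *shiny* theory can be combined with any decidable theory over a disjoint signature. A shiny theory has to be smooth and stably finite, and you must be able to compute how small a model of a given formula can be.

**Q:** With several sorts, is a model of sizes $(1,100)$ smaller than one of sizes $(2,2)$?

**A:** Neither is smaller, so the many-sorted *minimal model function* reports both [10, 2]. Toledo and Zohar [17] studied its computability as a property in its own right. They allowed infinite domains and undecidable theories, and used Dickson's lemma to show that the list of minimal tuples is still finite.

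**Q:** What has happened since?

**A:** Shiny theories turned out to be always decidable [8]. They are also the only decidable theories that combine with all decidable theories [9], and there are several new variants of shininess and its relatives [16, 18]. The last three papers are one-sorted, so their lists have a single entry.

**Q:** But many-sorted model finders [11, 12] stop at one model. Suppose I pick a criterion, say total size, and compute just the best tuple. Can I recover the list by asking about other formulas?

**A:** That is my question, and I have not seen it asked. Valk and Jantzen [19] compute the minimal elements of an upward closed set of vectors by queries that impose *upper* bounds. Ehlers [6] uses similar queries for Pareto fronts. A quantifier-free formula, however, can in general impose only *lower* bounds on the domains.

**Q:** And that makes a difference?

**A:** Total size fails, even for decidable, smooth and stably finite theories, and the combination theorem fails with it. But for decidable stably finite theories, minimizing the *harmonic mean* of the sizes does give you the whole list.

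**Q:** Then I shall always use the harmonic mean.

**A:** It stops working when minimal models may be infinite, as in [17], and so does every other single criterion. For decidable theories with two sorts you need exactly three criteria. With three sorts you need four, and the number grows exponentially.

**Q:** I would like to see this in order. Fix your notation in Section 2, explain criteria in Section 3, and give me all the numbers in Section 4. Show in Section 5 that fewer criteria are impossible, and in Section 6 that this many suffice. Leave the remaining questions for Section 7.

**A:** Agreed. The four longest proofs will be in an appendix.

## 2 Preliminaries

### 2.1 Many-Sorted Logic and Cardinalities

Fix $n\ge2$ and sorts $S=\{\sigma_1,\dots,\sigma_n\}$. Write $[n]=\{1,\dots,n\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. Signatures are countable, effectively given, and contain the sorts in $S$. A theory $\mathcal T$ is the class of interpretations satisfying a set of sentences. It is *decidable* if $\mathcal T$-satisfiability of quantifier-free formulas is decidable. The sentences $\psi^\sigma_{\ge k}$ and $\psi^\sigma_{=k}$ say that the sort $\sigma$ has at least, and exactly, $k$ elements.

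Let $\Omega=(\mathbb N_+\cup\{\aleph_0\})^n$, with the product order $\le$, and let $\Omega_{\rm fin}=\mathbb N_+^n$ be the set of *finite* tuples. We write
$$\mathrm{Inf}(x)=\{i:x_i=\aleph_0\},\qquad {\uparrow}x=\{y\in\Omega:y\ge x\},\qquad {\uparrow}Y=\bigcup_{y\in Y}{\uparrow}y .$$
The *join* of finitely many tuples is their coordinatewise maximum. The $i$-th unit vector is $u_i$, and $\min X$ is the set of minimal elements of $X$.

**Lemma 1** (Dickson [3]; see [17] for infinite coordinates). *Every infinite sequence $x^1,x^2,\dots$ in $\Omega$ has indices $j<k$ with $x^j\le x^k$. Consequently, for every $X\subseteq\Omega$, the set $\min X$ is finite and $X\subseteq{\uparrow}\min X$.*

For an interpretation $\mathcal A$, let $\mathrm{card}(\mathcal A)\in\Omega$ be its tuple of domain sizes, with every infinite size recorded as $\aleph_0$. By the Löwenheim–Skolem theorem, this loses no information about minimal sizes. The *spectrum* of a quantifier-free formula $\phi$ is
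$$\mathrm{Spec}(\phi)=\{\mathrm{card}(\mathcal A):\mathcal A\text{ is a }\mathcal T\text{-interpretation and }\mathcal A\vDash\phi\}.$$
For $b\in\Omega_{\rm fin}$, let $\theta_b$ say that, for each $i$, some $b_i$ fresh variables of sort $\sigma_i$ are pairwise distinct. Then
$$\mathrm{Spec}(\phi\wedge\theta_b)=\mathrm{Spec}(\phi)\cap{\uparrow}b,\qquad \mathrm{Spec}(\phi\vee\psi)=\mathrm{Spec}(\phi)\cup\mathrm{Spec}(\psi).$$

### 2.2 Theory Combination Properties

All properties are taken with respect to $S$, and $\phi$ ranges over quantifier-free formulas.

**Smoothness and convexity.** $\mathcal T$ is *smooth* if, whenever $\phi$ has a $\mathcal T$-model, it has $\mathcal T$-models with every coordinatewise larger tuple of cardinalities. It is *convex* if a conjunction of literals that entails a disjunction of equalities between variables always entails one of them.

**Finite model property and stable finiteness.** $\mathcal T$ has the *finite model property* if every nonempty spectrum contains a finite tuple. It is *stably finite* if all minimal elements of all spectra are finite.

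**Minimal model function.** As in [17], a *minimal model function* is a total function from quantifier-free formulas to finite sets of tuples that returns $\min\mathrm{Spec}(\phi)$ whenever $\phi$ is $\mathcal T$-satisfiable. Its other values are unconstrained. $\mathcal T$ is *shiny* if it is smooth, stably finite, and has a computable minimal model function.

## 3 On Optimal Models

**Definition 3.1.** A *criterion* is a computable strict linear order $\prec$ on $\Omega$ such that $x<y$ implies $x\prec y$. An *optimal model function* of $\mathcal T$ for $\prec$ is a total function from quantifier-free formulas to $\Omega$ that returns the $\prec$-least element of $\mathrm{Spec}(\phi)$ whenever $\phi$ is $\mathcal T$-satisfiable.

By Lemma 1, every nonempty $X\subseteq\Omega$ has a $\prec$-least element, and it lies in $\min X$. So a computable minimal model function yields a computable optimal model function for every criterion. We study the converse.

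**Definition 3.2.** A finite nonempty set $\mathcal F$ of criteria is *complete* for a class of theories if every theory in the class that has a computable optimal model function for each member of $\mathcal F$ also has a computable minimal model function.

**Example 1.**

1. Each ordering of the coordinates gives a *lexicographic* criterion.
2. Comparing sums, products or maxima, with ties broken lexicographically, gives a criterion.
3. Let $h(x)=\sum_i1/x_i$, where $1/\aleph_0=0$. The *harmonic* criterion $\prec_h$ prefers larger $h$, that is, a smaller harmonic mean. Ties are broken by a fixed computable enumeration of $\Omega$.
4. For a criterion $\prec$, the criterion $\prec^i$ compares the $i$-th coordinates first and breaks ties by $\prec$.

A criterion is *additive* if $x\prec y$ implies $x+z\prec y+z$ for all $x,y,z\in\Omega_{\rm fin}$. Lexicographic criteria are additive. So are sums with nonnegative rational weights and lexicographic tie-breaking.

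To know that a list of minimal tuples is finished, one must rule out the tuples that lie above none of its entries. These form finitely many sets of the following kind.

**Definition 3.3.** For $I\subseteq[n]$, $a:I\to\mathbb N_+$ and $K\subseteq[n]\setminus I$, the *cell* $Z(a,K)$ is
$$\{x\in\Omega: x_i=a_i\text{ for all }i\in I,\text{ and }\mathrm{Inf}(x)\subseteq K\}.$$
We always write $I$ for the domain of $a$. For $N\in\mathbb N_+$, let $a^N$ be the tuple equal to $a$ on $I$ and to $N$ elsewhere.

A criterion $\prec$ *exposes* $Z=Z(a,K)$ *at level* $N$ if
$$x\prec y\quad\text{for all }x\in Z\text{ and all }y\in{\uparrow}a^N\setminus Z .$$
When $K=\emptyset$, it *finitely exposes* $Z$ at level $N$ if this holds for all finite such $y$. If no level is mentioned, some level is meant.

Cells are closed under joins, and exposure at one level implies exposure at all higher levels. A cell with $I=[n]$ is a singleton, and every criterion exposes it.

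**Example 2.** Let $n=2$ and $Z=\{(1,t):t\in\mathbb N_+\}$. The sum criterion does not finitely expose $Z$: for every $N$, it prefers $(2,N)$ to $(1,t)$ when $t$ is large. The harmonic criterion finitely exposes $Z$ at level $2$, since $h(1,t)>1=h(2,2)$.

## 4 The Main Theorem

**Q:** So every cell has to be exposed by some criterion. Why can one criterion not expose them all?

**A:** Because two cells may each demand to come before the other. There are infinitely many cells, but their conflicts are described by a finite graph.

**Q:** And the criteria are its colours?

**A:** Yes. Undecidable theories contribute $n$ further vertices.

**Definition 4.1.** A *pair* is $(w,K)$, where $w$ is a word over $[n]$ without repeated letters and $K\subseteq[n]$ contains no letter of $w$. Let $R$ be the set of pairs whose word is the empty word $\varepsilon$, and $W$ the set of all other pairs. The graph $G_n$ has vertex set $W\cup R\cup[n]$ and the following edges:

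- **(E1)** between $(w,K)$ and $(w,K')$, if $K$ and $K'$ are incomparable under inclusion;
- **(E2)** between $(w,K)$ and $(w',K')$, if $w$ is a proper prefix of $w'$ and $K'\not\subseteq K$;
- **(E3)** between any two distinct $i,j\in[n]$;
- **(E4)** between $i$ and $(w,K)$, if $i$ does not occur in $w$, unless $w=\varepsilon$ and $K\cup\{i\}=[n]$.

We write $\chi(V)$ for the chromatic number of the subgraph induced by $V$. Let $c_n=\chi(W\cup R)$ and $B_n=\binom n{\lfloor n/2\rfloor}$. These definitions also make sense for $n=1$.

**Theorem 1.** *For $n\ge2$, Table 1 gives the least size of a complete set of criteria for each class of theories. The lower bounds in the first column hold already for smooth, convex theories whose only symbol besides equality is one unary function.*

| Assumption | Decidable theories | Arbitrary theories |
|---|:-:|:-:|
| Stably finite | $1$ | $n$ |
| Stably finite, using additive criteria only | $B_n$ | $B_n$ |
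| Finite model property | $\chi(W)$ | $\chi(W\cup[n])$ |
| None | $\chi(W\cup R)$ | $\chi(W\cup R\cup[n])$ |

*Table 1: The least number of criteria.*

The next proposition, proved in Appendix A, gives the size of these numbers.

**Proposition 1.** *We have $\chi(W)=c_{n-1}$. Moreover $c_1=1$, $c_2=3$, $c_3=4$, and $c_n=(2+o(1))B_n$. Hence both entries in the third row of Table 1 are $(1+o(1))B_n$, and both entries in the fourth row are $(2+o(1))B_n$.*

The lower bounds of Theorem 1 are proved in Section 5, and the upper bounds in Section 6.

## 5 Proof of Theorem 1: The Impossible Cases

Throughout this section, $\mathcal F$ is a finite nonempty set of criteria. We find two conditions that a complete set must satisfy, and then count the criteria they require.

### 5.1 Decidable Theories

A single unexposed cell is enough to hide the halting problem. Encoding running times in cardinalities is an idea of Bonacina et al. [1], developed in [15]. The use of cycle lengths as indices comes from [8].

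**Theorem 2.** *Let $Z=Z(a,K)$ be a cell, and suppose that*

1. *no member of $\mathcal F$ exposes $Z$; or*
2. *$K=\emptyset$ and no member of $\mathcal F$ finitely exposes $Z$.*

*Then there is a decidable, smooth, convex theory $\mathcal T$, with sorts $S$ and one unary function symbol, that has a computable optimal model function for each member of $\mathcal F$ and no computable minimal model function.*

*In case 1 with $I\neq\emptyset$, the theory has the finite model property. In case 2 it is stably finite, and it is undecidable whether a quantifier-free formula has a $\mathcal T$-model $\mathcal A$ with $|\sigma_i^{\mathcal A}|\le a_i$ for all $i\in I$.*

*Proof sketch (full proof in Appendix B).* For each $t$ we compute a tuple $p_t\in Z$ that, under every criterion in $\mathcal F$, loses to some tuple of ${\uparrow}a^t\setminus Z$. A model with a cycle of length $e$ may have its sizes in $Z$ only if the $e$-th Turing machine halts, say after $t$ steps, and the sizes are at least $p_t$. Such a model can be optimal only under a lower bound with a coordinate exceeding $t$. Optimal tuples can therefore be found by bounded simulation, whereas the full list of minimal tuples reveals whether the machine halts. ∎

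In particular, total size cannot replace the minimal model function in the shiny combination theorem.

**Corollary 1.** *There is a decidable, smooth, stably finite theory with computable optimal model functions for the sum, product and maximum criteria, whose combination with the decidable theory axiomatized by $\psi^{\sigma_2}_{=1}$ over the empty signature is undecidable.*

*Proof.* Under these criteria, a finite tuple has only finitely many finite predecessors. So none of them finitely exposes the infinite cell $\{x\in\Omega_{\rm fin}:x_2=1\}$. Apply case 2 of Theorem 2. ∎

### 5.2 Undecidable Theories

A criterion *cuts $i$ at $v\in\mathbb N_+$* if $x\prec y$ whenever $x_i\le v<y_i$. It *finitely cuts* $i$ at $v$ if this holds for all finite $x$ and $y$. The next proof adapts a one-sorted theory with two cardinalities from [9].

**Theorem 3.** *Let $i\in[n]$ and $v\in\mathbb N_+$. If $\mathcal F$ is complete for all theories, then some member cuts $i$ at $v$. If $\mathcal F$ is complete for stably finite theories, then some member finitely cuts $i$ at $v$.*

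*Proof.* Suppose that no member does. Let $p$ equal $v+1$ at $i$ and $1$ elsewhere. For each ${\prec}\in\mathcal F$ there is then a tuple $x$ with $x_i\le v$ and $p\prec x$, and in the second case it can be chosen finite. Let $q$ be the join of these tuples. Then $p\prec q$ for all ${\prec}\in\mathcal F$, so $q\not\le p$. Also $p\not\le q$, since $q_i\le v$.

Take nullary predicates $P_0,P_1,\dots$ and an undecidable set $E\subseteq\mathbb N$. Let $\gamma=\bigwedge_j\psi^{\sigma_j}_{=p_j}$. The axioms of $\mathcal T$ are $P_e\to\gamma$ for $e\in E$, together with
$$\gamma\vee\Big(\bigwedge_{j\notin\mathrm{Inf}(q)}\psi^{\sigma_j}_{=q_j}\wedge\bigwedge_{j\in\mathrm{Inf}(q)}\psi^{\sigma_j}_{\ge k}\Big)\qquad(k\in\mathbb N_+).$$
Every spectrum is contained in $\{p,q\}$, so $\mathcal T$ is stably finite when $q$ is finite.

Every interpretation of sizes $p$ is a model of $\mathcal T$, so we can decide whether $p\in\mathrm{Spec}(\phi)$. Returning $p$ if so, and $q$ otherwise, gives an optimal model function for every member of $\mathcal F$. But $\min\mathrm{Spec}(P_e)$ is $\{p\}$ for $e\in E$ and $\{p,q\}$ otherwise. Hence no minimal model function is computable, contradicting completeness. ∎

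### 5.3 Counting the Criteria

**Lemma 2.** *If every cell is exposed by a member of $\mathcal F$, then $W\cup R$ has a proper colouring by members of $\mathcal F$. If this is assumed only for cells with $I\ne\emptyset$, then $W$ has one. In both cases, the colour of $(w,K)$ exposes a cell $Z(a,K)$ in which $I$ is the set of letters of $w$.*

*Proof.* We define maps $a_w$ and numbers $N_w$ by recursion on $w$, starting with the empty map $a_\varepsilon$. Given $a_w$, colour each $(w,K)$ by a criterion that exposes $Z(a_w,K)$. Choose $N_w$ to be a level for all these exposures, and at least $N_{w_0}$ for each proper prefix $w_0$ of $w$. For $i$ not in $w$, let $a_{wi}$ extend $a_w$ by $i\mapsto N_w$. Under the weaker hypothesis, leave $R$ uncoloured and put $N_\varepsilon=1$.

Suppose that adjacent pairs $(w,K)$ and $(w',K')$ have the same colour $\prec$. We may assume that $w$ is a prefix of $w'$, so that $K'\not\subseteq K$. Put
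$$Z=Z(a_w,K),\qquad Z'=Z(a_{w'},K'),\qquad b=a_{w'}^{N_{w'}}\ \ge\ a_w^{N_w}.$$
Obtain $y$ from $b$ by setting the coordinates in $K'$ to $\aleph_0$. Then $y\in Z'\setminus Z$.

If $w=w'$, obtain $x$ from $b$ by setting the coordinates in $K$ to $\aleph_0$. Otherwise let $x=b+u_i$, where $i$ occurs in $w'$ but not in $w$. In both cases $x\in Z\setminus Z'$.

Since $x,y\ge b$, exposure of $Z$ gives $x\prec y$ and exposure of $Z'$ gives $y\prec x$. This is a contradiction. ∎

The first part of the next lemma is the classical lower bound argument for order dimension [5].

**Lemma 3.** *Suppose that $\prec$ finitely cuts $i$ at infinitely many values.*

1. *It does not finitely cut any $j\ne i$ at any value.*
2. *It exposes no cell with $I\neq\emptyset$ and $i\notin I$.*
3. *If it moreover cuts $i$ at infinitely many values, it exposes no cell with $I=\emptyset$ and $K\cup\{i\}\ne[n]$.*

*Proof.* For part 1, suppose that $\prec$ finitely cuts $i$ at $v$ and $j$ at $v'$. Choose finite $x,y$ with $x_i\le v<y_i$ and $y_j\le v'<x_j$. Then $x\prec y\prec x$, which is impossible.

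For the other parts, suppose that $Z=Z(a,K)$ is exposed at level $N$. In part 2, let $y=a^N+u_j$ for some $j\in I$. In part 3, obtain $y$ from $a^N$ by setting a coordinate outside $K\cup\{i\}$ to $\aleph_0$. In both cases $y\in{\uparrow}a^N\setminus Z$ and $y_i=N$.

Take a cut of the relevant kind at some $v\ge N$, and a finite $x\in Z$ with $x_i>v$. Then $y\prec x$, contradicting exposure. ∎

**Lemma 4.** *An additive criterion cannot finitely expose two cells whose domains $I$ and $I'$ are incomparable.*

*Proof.* Suppose that it finitely exposes $Z(a,\emptyset)$ and $Z(a',\emptyset)$ at a common level $N$. Put $b=a^N$ and $b'=(a')^N$, and choose $i\in I\setminus I'$ and $j\in I'\setminus I$. Exposure gives $b+u_j\prec b+u_i$ and $b'+u_i\prec b'+u_j$. Adding $b'$ to the first comparison and $b$ to the second gives a contradiction. ∎

### 5.4 Summary

We can now prove the lower bounds of Theorem 1. Let $\mathcal F$ be complete for the class in question.

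*First row.* The bound $1$ is trivial. For arbitrary stably finite theories, Theorem 3 and the pigeonhole principle give, for each $i$, a member $\prec_i$ of $\mathcal F$ that finitely cuts $i$ at infinitely many values. These $n$ criteria are distinct by Lemma 3(1).

*Second row.* By Theorem 2, every cell with $K=\emptyset$ is finitely exposed by a member of $\mathcal F$. By Lemma 4, the $B_n$ domains of size $\lfloor n/2\rfloor$ require distinct members.

*Third and fourth rows.* By Theorem 2, the members of $\mathcal F$ expose all cells with $I\ne\emptyset$ in the third row, and all cells in the fourth. Lemma 2 gives the bounds in the first column.

For the second column, extend that colouring by giving the vertex $i$ the colour $\prec_i$, chosen as for the first row. In the fourth row, Theorem 3 lets us choose $\prec_i$ to cut $i$ at infinitely many values. By Lemma 3, the edges (E3) and (E4) are properly coloured.

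The first column uses only the theories of Theorem 2, which proves the last sentence of Theorem 1. ∎

## 6 Proof of Theorem 1: The Possible Cases

### 6.1 From Optimal Models to Minimal Models

We say that $\mathcal F$ (finitely) exposes a family of cells *effectively* if an algorithm, given a cell of the family, returns a member of $\mathcal F$ and a level at which that member (finitely) exposes the cell.

**Theorem 4.** *Let $\mathcal T$ have a computable optimal model function for each member of a finite nonempty set $\mathcal F$ of criteria. Suppose that $\mathcal T$ is decidable, or that for every $i$ some member of $\mathcal F$ compares the $i$-th coordinates first. Then $\mathcal T$ has a computable minimal model function in each of the following cases:*

1. *$\mathcal F$ effectively exposes all cells;*
2. *$\mathcal T$ has the finite model property, and $\mathcal F$ effectively exposes all cells with $I\ne\emptyset$;*
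3. *$\mathcal T$ is stably finite, and $\mathcal F$ effectively finitely exposes all cells with $K=\emptyset$.*

*Proof sketch (full proof in Appendix C).* If $\prec$ exposes $Z$ at level $N$, the optimal tuple of $\phi\wedge\theta_{a^N}$ tells us whether $\mathrm{Spec}(\phi)$ meets $Z\cap{\uparrow}a^N$. The rest of $Z$ is a finite union of cells with more fixed coordinates, which we search recursively. We then collect tuples until no cell outside their upward closure meets the spectrum. ∎

### 6.2 Stably Finite Theories

**Lemma 5.** *The harmonic criterion effectively finitely exposes all cells with $K=\emptyset$.*

*Proof.* If $I=\emptyset$, the cell is $\Omega_{\rm fin}$ and the condition is vacuous. Otherwise let $m=\max_{i\in I}a_i$ and $N=nm(m+1)$. A finite $y\ge a^N$ outside the cell has $y_i\ge a_i+1$ for some $i\in I$. So for every $x$ in the cell,
$$h(y)\le\sum_{j\in I}\frac1{a_j}-\frac1{m(m+1)}+\frac{n-1}N<\sum_{j\in I}\frac1{a_j}\le h(x).\qquad∎$$

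**Lemma 6.** *If $\prec$ (finitely) exposes $Z(a,K)$ at level $N$ and $i\in I$, then so does $\prec^i$. Also, $\prec^i$ exposes at level $1$ both cells with $I=\emptyset$ and $K\cup\{i\}=[n]$.*

*Proof.* For the first claim, the tuples $x,y$ of Definition 3.3 satisfy $x_i=a_i\le y_i$ and $x\prec y$, so $x\prec^iy$. The cells in the second claim are $\Omega$ and $\{x:x_i<\aleph_0\}$, and both are initial segments of $\prec^i$. ∎

By Theorem 4(3), the set $\{\prec_h\}$ is complete for decidable stably finite theories, and $\{\prec_h^1,\dots,\prec_h^n\}$ is complete for all stably finite theories. This proves the first row of Table 1.

For the second row, the theorems of Sperner [13] and Dilworth [4] show that the subsets of $[n]$ can be covered by $B_n$ chains. Extend each to a maximal chain, and take the lexicographic criterion that reads the coordinates in the order in which the chain adds them. If $I$ belongs to the chain, this criterion finitely exposes every $Z(a,\emptyset)$ with domain $I$ at level $1$. Every singleton belongs to some chain, so every coordinate is read first by some criterion. Theorem 4(3) therefore applies with or without decidability.

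The first row also gives a description of many-sorted shininess in terms of one rational number per formula.

**Corollary 2.** *A theory $\mathcal T$ is shiny if and only if it is smooth, stably finite, and has a total computable function $H$ from quantifier-free formulas to $\mathbb Q$ such that, for $\mathcal T$-satisfiable $\phi$,*
$$H(\phi)=\max\{h(x):x\in\mathrm{Spec}(\phi)\}.$$

*Proof.* The maximum is attained on $\min\mathrm{Spec}(\phi)$, which gives one direction.

For the other, we may assume that $\mathcal T$ has a model. We first show that $\mathcal T$ is decidable, in the manner of [8]. Let $r=H(\phi)$. If $r\le0$, then $\phi$ is unsatisfiable, by stable finiteness. Otherwise choose $N$ with $n/N<r$. The formula $\theta=\theta_{(N,\dots,N)}$ is $\mathcal T$-satisfiable by smoothness. Hence $H(\phi\vee\theta)$ equals $r$ if $\phi$ is $\mathcal T$-satisfiable, and is at most $n/N$ if it is not.

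Since $h$ is strictly decreasing, a finite $b$ lies in $\mathrm{Spec}(\phi)$ exactly when $\phi\wedge\theta_b$ is $\mathcal T$-satisfiable and $H(\phi\wedge\theta_b)=h(b)$. For satisfiable $\phi$, search the enumeration of Example 1 for the first such $b$ with $h(b)=H(\phi)$. By stable finiteness, this finds the $\prec_h$-least element of the spectrum. Now use the completeness of $\{\prec_h\}$. ∎

### 6.3 Criteria From Colourings

The *type* of a cell $Z(a,K)$ is the pair $(w,K)$, where $w$ lists $I$ in increasing lexicographic order of $(a_i,i)$.

**Lemma 7.** *For every independent set $C\subseteq W\cup R$ of $G_n$, there is a criterion $\prec_C$ that exposes every cell $Z(a,K)$ whose type is in $C$. It does so at level $1+\max_{i\in I}a_i$, taken to be $1$ when $I=\emptyset$.*

*Proof sketch (full proof in Appendix D).* As in the leximin order, read the coordinates of a tuple from smallest to largest. Before each coordinate, let $w$ be the word of indices read so far, and count the pairs $(w,K)\in C$ for which the tuple has an infinite coordinate outside $K$. Compare the resulting sequences of counts and coordinates lexicographically. The absence of edges (E2) makes the early counts vanish on the cell. The absence of edges (E1) makes the next count separate the cell from its remaining competitors. ∎

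Now take an optimal proper colouring of one of the four vertex sets in the last two rows of Table 1. For each colour, let $C$ be the set of pairs of that colour. By (E3), at most one vertex $i\in[n]$ has that colour. Use the criterion $\prec_C^i$ if there is one, and $\prec_C$ otherwise.

By Lemma 7, Lemma 6 and (E4), this criterion exposes all cells whose type is in $C$. Types and levels are computable, so the resulting set effectively exposes all cells with $I\ne\emptyset$. If $R$ was coloured, it effectively exposes all cells. If $[n]$ was coloured, every coordinate is compared first by some member. Cases 1 and 2 of Theorem 4 give the remaining upper bounds, and Theorem 1 is proved. ∎

**Example 3.** For $n=2$, take the two lexicographic criteria and a third that places all finite tuples first and is otherwise lexicographic. The third exposes $\Omega_{\rm fin}$ at level $1$, and every other cell is exposed at level $1$ by one of the first two. These three criteria are therefore complete for all theories. No two criteria are complete, even for decidable smooth theories, because $G_2$ contains the 5-cycle
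$$(\varepsilon,\emptyset),\quad(1,\{2\}),\quad(\varepsilon,\{1\}),\quad(\varepsilon,\{2\}),\quad(2,\{1\}).$$

## 7 Conclusion and Future Work

**Q:** So for shininess, a single number can replace the list of minimal tuples, provided it is the right number. For the more general function of [17], I need exponentially many criteria, however I choose them.

**A:** Yes. The count also separates the finite model property from stable finiteness. For decidable theories the former needs about $B_n$ criteria, and the latter needs one.

**Q:** What is left?

**A:** I can compute each $c_n$ from its graph and I know the asymptotics, but I have no closed formula. The counterexamples use nonempty signatures and infinitely many axioms, so the numbers may drop for empty signatures or finitely axiomatized theories. I have also counted only criteria. The number of queries is a separate question.

**Q:** Your model finder is still running.

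**A:** Then we have time for $c_4$.

## Appendix A. Proof of Proposition 1

Pairs whose words begin with different letters are not adjacent. The pairs whose words begin with a given letter form a copy of the graph on $W\cup R$ for $n-1$. Hence $\chi(W)=c_{n-1}$.

We claim that
$$\sum_{m=0}^n\binom{n-m}{\lfloor n/2\rfloor+m}\ \le\ c_n\ \le\ \sum_{r=1}^nB_r. \tag{1}$$

For the lower bound, take all pairs $(12\cdots m,K)$ with $0\le m\le n$ and $|K|=\lfloor n/2\rfloor+m$. Two of them with the same $m$ are adjacent by (E1). Two with different $m$ are adjacent by (E2), since the longer word carries the larger set. So they form a clique.

For the upper bound, pairs with words of length $n$ are isolated in $W\cup R$. For each $r\ge1$, use $B_r$ new colours for the words of length $n-r$. For each such word, colour its pairs according to a partition of the subsets of the $r$ unused letters into $B_r$ chains. Distinct words of equal length give no edges, so this colouring is proper.

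For fixed $m$, both $B_{n-m}/B_n$ and $\binom{n-m}{\lfloor n/2\rfloor+m}/B_n$ tend to $2^{-m}$. Also $B_{r-1}\le\frac23B_r$ for $r\ge2$. After division by $B_n$, the right side of (1) therefore tends to $2$ by dominated convergence, and the left side has limit inferior at least $2$. Thus $c_n=(2+o(1))B_n$ and $c_{n-1}=(1+o(1))B_n$. Adding the vertices of $[n]$ costs at most $n=o(B_n)$ colours.

By (1), we have $c_1=1$, $c_2\le3$ and $c_3\ge4$. The 5-cycle of Example 3 gives $c_2=3$.

For $n=3$, colour the pairs $(\varepsilon,K)$ as follows:
$$\alpha:\ \{1,2,3\};\qquad\beta_1:\ \{1,2\},\{1\};\qquad\beta_2:\ \{2,3\},\{2\};\qquad\delta:\ \{1,3\},\{3\},\emptyset.$$
For each $i\in[3]$, fix $j\in\{1,2\}\setminus\{i\}$ and let $k$ be the third letter. Among the pairs whose word begins with $i$, give colour $\delta$ to those with $K=\emptyset$ and colour $\beta_j$ to those with $K=\{j\}$. The remaining ones are $(i,\{j,k\})$, $(i,\{k\})$ and $(ij,\{k\})$, and they get colour $\alpha$.

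Within each colour, the sets attached to one word form a chain, and the sets attached to a word are contained in those attached to its proper prefixes. So the colouring is proper, and $c_3=4$. ∎

## Appendix B. Proof of Theorem 2

Singleton cells are exposed by every criterion, so there is an index $l\notin I$. Define
$$D=\begin{cases}\{x\in\Omega:x_i\le a_i\text{ for all }i\in I,\text{ and }\mathrm{Inf}(x)\subseteq K\}&\text{in case 1,}\\ \{x\in\Omega:x_i\le a_i\text{ for all }i\in I\}&\text{in case 2,}\end{cases}$$
and let $U=\Omega\setminus D$. Then $Z\subseteq D$, the set $D$ is downward closed, and $U$ is upward closed. Every $y\in{\uparrow}a^t\setminus Z$ lies in $U$, provided in case 2 that $y$ is finite. The set $\min U$ is finite, so our algorithms may use it.

**The hidden tuples.** By hypothesis, for every $t\ge1$ and ${\prec}\in\mathcal F$ there are $x\in Z$ and $y\in U\cap{\uparrow}a^t$ with $y\prec x$. In particular $U\ne\emptyset$. We can find such $x$ and $y$ by exhaustive search.

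Let $p_t\in Z$ be the join of the tuples $x$ found for the members of $\mathcal F$. Then $t\mapsto p_t$ is computable. Under each ${\prec}\in\mathcal F$, some element of $U\cap{\uparrow}a^t$ precedes all of ${\uparrow}p_t$. This has the following consequence.

> $(*)$ If all coordinates of $b\in\Omega_{\rm fin}$ are at most $t$, and ${\prec}\in\mathcal F$, then $U\cap{\uparrow}b$ and $(U\cup{\uparrow}p_t)\cap{\uparrow}b$ have the same $\prec$-least element.

Indeed, if $b\in U$, both sets equal ${\uparrow}b$. Otherwise $b\in D$, so $b\le a^t$, and some element of $U\cap{\uparrow}b$ precedes all of ${\uparrow}p_t$.

**The theory.** Number the Turing machines effectively by $e\ge2$. Put $U_e=U\cup{\uparrow}p_t$ if machine $e$ halts on empty input after exactly $t\ge1$ steps, and $U_e=U$ if it never halts.

Let $s:\sigma_l\to\sigma_l$ be the function symbol, and put
$$\mathrm{cycle}_e(z)=\big(s^e(z)=z\big)\wedge\bigwedge_{0<d<e}s^d(z)\ne z .$$
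The axioms of $\mathcal T$ are, for all $e\ge2$ and $k\ge1$,
$$\big(\exists z.\ \mathrm{cycle}_e(z)\big)\to\bigvee_{g\in\min U_e}\ \bigwedge_{i=1}^n\psi^{\sigma_i}_{\ge\min(g_i,k)} .$$
Since $\min U_e$ is finite, the disjunction holds for every $k$ exactly when a single $g$ works for every $k$. So the axioms say that if $s^{\mathcal A}$ has a cycle of length $e\ge2$, then $\mathrm{card}(\mathcal A)\in U_e$.

Adding new elements to a model, with $s$ fixing those of sort $\sigma_l$, preserves the axioms and all quantifier-free formulas. Hence $\mathcal T$ is smooth.

**Its spectra.** For a finite interpretation $\mathcal B$, let $L(\mathcal B)$ be the set of cycle lengths $e\ge2$ of $s^{\mathcal B}$, and put
$$V_{\mathcal B}={\uparrow}\mathrm{card}(\mathcal B)\cap\bigcap_{e\in L(\mathcal B)}U_e .$$
Let $\ell$ be one more than the number of terms occurring in $\phi$, subterms included. We claim that
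$$\mathrm{Spec}(\phi)=\bigcup_{\mathcal B}V_{\mathcal B}, \tag{2}$$
where $\mathcal B$ ranges over all interpretations that satisfy $\phi$ and have at most $\ell$ elements of each sort. These need not be models of $\mathcal T$. Up to isomorphism, and ignoring variables outside $\phi$, they form a finite list that can be computed from $\phi$.

For $\supseteq$, take $x\in V_{\mathcal B}$ and enlarge $\mathcal B$ to sizes $x$ as above. No new cycle of length at least $2$ appears, so the result is a $\mathcal T$-model of $\phi$.

For $\subseteq$, take a $\mathcal T$-model $\mathcal A$ of $\phi$. Keep the values of the terms of $\phi$, and one arbitrary element of each sort. Whenever $s$ sends a kept element outside the kept set, redefine $s$ to fix that element. The resulting $\mathcal B$ satisfies $\phi$, and we have $L(\mathcal B)\subseteq\{e:s^{\mathcal A}\text{ has a cycle of length }e\}$. Hence $\mathrm{card}(\mathcal A)\in V_{\mathcal B}$, which proves (2).

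Each $V_{\mathcal B}$ contains the nonempty set $U\cap{\uparrow}\mathrm{card}(\mathcal B)$. The shrinking step above applies to any interpretation satisfying $\phi$. So $\phi$ is $\mathcal T$-satisfiable exactly when it is satisfiable. It follows that $\mathcal T$ is decidable and convex, as the theory of an uninterpreted function is.

If $I\ne\emptyset$, then $U$ contains a finite tuple, and hence so does each $V_{\mathcal B}$. This gives the finite model property. In case 2, all minimal elements of each $U_e$ are finite. The minimal elements of $V_{\mathcal B}$ are joins of these with $\mathrm{card}(\mathcal B)$, so $\mathcal T$ is stably finite.

**Optimal tuples are computable.** Fix ${\prec}\in\mathcal F$. By (2), it suffices to compute the $\prec$-least element of each $V_{\mathcal B}$. Let $b=\mathrm{card}(\mathcal B)$, and run every machine $e\in L(\mathcal B)$ for $\max_ib_i$ steps.

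If all of them halt, we know each $\min U_e$. We then compute $\min V_{\mathcal B}$ by taking joins, and select its $\prec$-least element.

Otherwise, some $e\in L(\mathcal B)$ has either $U_e=U$, or $U_e=U\cup{\uparrow}p_t$ with $t>\max_ib_i$. We have
$$U\cap{\uparrow}b\ \subseteq\ V_{\mathcal B}\ \subseteq\ U_e\cap{\uparrow}b ,$$
and by $(*)$ the two outer sets have the same $\prec$-least element. The answer is therefore the $\prec$-least element of $U\cap{\uparrow}b$, which we compute from $\min U$.

**Minimal tuples are not computable.** The formula $\mathrm{cycle}_e(z)$ is $\mathcal T$-satisfiable. Its spectrum is $U_e\cap{\uparrow}b$, where $b$ equals $e$ at $l$ and $1$ elsewhere.

If machine $e$ never halts, this spectrum misses $D$. If it halts after $t$ steps, the spectrum contains the join of $p_t$ and $b$, which lies in $Z\subseteq D$ because $l\notin I$. So it is undecidable whether this spectrum meets $D$. In case 2, this is the last assertion of the theorem.

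Finally, $D$ is downward closed, so a spectrum meets $D$ exactly when one of its minimal elements lies in $D$. Hence no minimal model function is computable. ∎

## Appendix C. Proof of Theorem 4

An *oracle* for $X\subseteq\Omega$ takes $b\in\Omega_{\rm fin}$ and ${\prec}\in\mathcal F$. It returns the $\prec$-least element of $X\cap{\uparrow}b$, or reports that this set is empty.

We first compute $\min X$ uniformly from an oracle. In case 2 we assume that $X$ is empty or contains a finite tuple. In case 3 we assume that all minimal elements of all sets $X\cap{\uparrow}b$ are finite.

**Searching a cell.** Given $Z=Z(a,K)$, with $K=\emptyset$ in case 3, we find an element of $X\cap Z$ or report that there is none. The procedure is recursive in $n-|I|$.

Obtain a criterion $\prec$ and a level $N$ for $Z$, and query the oracle at $a^N$. If the answer lies in $Z$, return it.

Otherwise $X\cap Z\cap{\uparrow}a^N=\emptyset$. This is clear if the oracle reports emptiness. If it returns $y\notin Z$, then every element of that intersection would precede $y$ by exposure, contradicting the choice of $y$. In case 3 the tuple $y$ is finite, so finite exposure suffices.

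It remains to search $Z\setminus{\uparrow}a^N$. This is the union of the finitely many cells
$$Z\big(a\cup\{j\mapsto v\},\ K\setminus\{j\}\big)\qquad(j\notin I,\ 1\le v<N),$$
and we search them recursively.

In case 2, cells with $I=\emptyset$ are treated separately. Query the oracle at $(1,\dots,1)$ to learn whether $X$ is empty. If it is not, enumerate finite tuples $b$ until the oracle at $b$ returns $b$. This terminates by our assumption, and then $b\in X\cap\Omega_{\rm fin}\subseteq X\cap Z$.

**Finding all minimal tuples.** This step is the method of Valk and Jantzen [19], in the generalized form of Goubault-Larrecq [7].

For any $y\in\Omega$, the set $\Omega\setminus{\uparrow}y$ is a finite union of cells. These are the cells $\{x:x_i=v\}$ with $v<y_i<\aleph_0$, and the cells $\{x:x_i<\aleph_0\}$ with $y_i=\aleph_0$. The intersection $Z(a,K)\cap Z(a',K')$ equals $Z(a\cup a',K\cap K')$ if $a$ and $a'$ agree on their common domain, and is empty otherwise. So for finite $Y$ we can write $\Omega\setminus{\uparrow}Y$ effectively as a finite union of cells.

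Start with $Y=\emptyset$ and search these cells. In case 3, first intersect each with the cell $\Omega_{\rm fin}$. Whenever an element of $X$ is found, add it to $Y$ and start again.

No new element lies above an earlier one, so the process stops by Lemma 1. At that point $Y\subseteq X\subseteq{\uparrow}Y$, where in case 3 we use $\min X\subseteq\Omega_{\rm fin}$. Hence $\min X=\min Y$.

**The oracle for a decidable theory.** Take $X=\mathrm{Spec}(\phi)$. To answer a query at $b$, test $\phi\wedge\theta_b$ for satisfiability, and if it is satisfiable apply the optimal model function. The assumptions on $X$ follow from the finite model property in case 2, and from stable finiteness in case 3.

**The oracle without decidability.** We may assume that $\mathcal T$ has a model. Let $M\in\Omega$ be the coordinatewise supremum of $\mathrm{card}(\mathcal A)$ over all models $\mathcal A$ of $\mathcal T$. This is one fixed tuple, so the algorithm may use it.

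We show how to decide whether $\mathrm{Spec}(\psi)\setminus\{M\}$ is empty. The idea of extracting satisfiability information from a total function of this kind comes from [8]. Let $y$ be the value at $\psi$ of the optimal model function for some ${\prec}\in\mathcal F$.

If $y\ge M$, the set is empty, since any element $x$ of it would satisfy $y\preceq x\prec M\preceq y$.

Otherwise choose $i$ with $y_i<M_i$. Then $y_i$ is finite. The formula $\theta$ asserting that $y_i+1$ fresh variables of sort $\sigma_i$ are distinct is $\mathcal T$-satisfiable. So we can correctly compute the optimal tuple $z$ of $\psi\vee\theta$ for a member of $\mathcal F$ that compares the $i$-th coordinates first. There are two possibilities.

- If $z_i\le y_i$, then $z\in\mathrm{Spec}(\psi)\setminus\{M\}$, so the set is nonempty.
- If $z_i>y_i$, then $y\notin\mathrm{Spec}(\psi)$. By the choice of $y$, the formula $\psi$ is unsatisfiable, so the set is empty.

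When $\mathrm{Spec}(\psi)\setminus\{M\}$ is nonempty, it has the same minimal elements as $\mathrm{Spec}(\psi)$, because $M$ is an upper bound for the spectrum. The optimal model functions then return its least elements.

Applying this to $\psi=\phi\wedge\theta_b$ gives an oracle for $X=\mathrm{Spec}(\phi)\setminus\{M\}$. The assumption for case 3 holds by the preceding paragraph. For case 2, suppose $X\ne\emptyset$. Then $\mathrm{Spec}(\phi)$ contains a finite tuple. Either that tuple is in $X$, or it is $M$ and every element of $X$ is finite.

Compute $\min X$. Return it if it is nonempty, and return $\{M\}$ otherwise. This function is total and computable, and it is correct for every $\mathcal T$-satisfiable $\phi$. ∎

## Appendix D. Proof of Lemma 7

For $x\in\Omega$, list $(x_1,1),\dots,(x_n,n)$ in increasing lexicographic order as $\pi_1(x),\dots,\pi_n(x)$. For $0\le k\le n$, let $w_k(x)$ be the word formed by the second components of the first $k$ entries, and put
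$$r_k(x)=\big|\{K:(w_k(x),K)\in C\text{ and }\mathrm{Inf}(x)\not\subseteq K\}\big| .$$
The *key* of $x$ is
$$\big(r_0(x),\ \pi_1(x),\ r_1(x),\ \dots,\ \pi_n(x),\ r_n(x)\big).$$
Let $\prec_C$ compare keys lexicographically. The key is computable and determines $x$, so $\prec_C$ is a computable linear order.

**It is a criterion.** Suppose $x<y$. The $k$-th smallest entry of a list is monotone in the entries, so $\pi_k(x)\le\pi_k(y)$ for all $k$. Consider the first position at which the keys differ. If it holds some $\pi_k$, the key of $x$ is smaller. If it holds some $r_k$, then $w_k(x)=w_k(y)$, and $\mathrm{Inf}(x)\subseteq\mathrm{Inf}(y)$ gives $r_k(x)\le r_k(y)$. Again the key of $x$ is smaller.

**It exposes the required cells.** Let $Z=Z(a,K)$ have type $(w,K)\in C$. Let $m=|I|$, and let $N$ be the level in the statement. Take $x\in Z$ and $y\in{\uparrow}a^N\setminus Z$.

The join of $x$ and $a^N$ lies in $Z$ and above $x$, so we may assume $x\ge a^N$. Since $N$ exceeds every $a_i$, we have
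$$\pi_k(x)=\pi_k(a^N)\le\pi_k(y)\quad(1\le k\le m),\qquad w_m(x)=w .$$

For $k<m$, the word $w_k(x)$ is a proper prefix of $w$. By (E2) and the independence of $C$, every $(w_k(x),K_0)\in C$ satisfies $K_0\supseteq K\supseteq\mathrm{Inf}(x)$. Thus $r_k(x)=0$.

Each of the first $2m$ entries of the key of $x$ is therefore at most the corresponding entry for $y$. If one of these inequalities is strict, then $x\prec_Cy$.

Otherwise $w_m(y)=w$ and $y$ agrees with $a$ on $I$. Since $y\notin Z$, we get $\mathrm{Inf}(y)\not\subseteq K$. We compare $r_m(x)$ with $r_m(y)$.

Suppose that $K_0$ is counted by $r_m(x)$. Then $K\not\subseteq K_0$, because $\mathrm{Inf}(x)\subseteq K$. By (E1) and independence, $K_0\subseteq K$, so $K_0$ is also counted by $r_m(y)$. The set $K$ itself is counted by $r_m(y)$ and not by $r_m(x)$. Hence $r_m(x)<r_m(y)$, and $x\prec_Cy$. ∎
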